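\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DLLR}{DL-Lite$_R$\xspace}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}\xspace}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Pmc}{\mathcal{P}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
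\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\ax}[2]{\langle #1,#2\rangle}

\title{Threshold Queries over Consistent Fuzzy DL-Lite Ontologies:\\
A Short Proof of the $\mathrm{AC}^0$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pasi and Pe\~naloza showed that answering threshold queries over consistent
fuzzy \DLLR ontologies is in \AC in data complexity. We give a short,
self-contained proof which needs no canonical interpretation, no rewriting
calculus, and no case distinction on the t-norm. Minima and maxima of models
show that an entailed query splits into parts that follow from one assertion
each, and the degrees at which an assertion entails a part form an interval.
The proof covers every continuous t-norm, over witnessed as well as general
models. For the G\"odel, product, and \L ukasiewicz t-norms, with rational
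numbers in the TBox and the query, we also show that the circuits are uniform,
and that over witnessed models the rewriting is computable. The reduction of
G\"odel conjunctive queries to classical ones receives a direct proof as well.
\end{abstract}

\section{Introduction}

The description logics of the DL-Lite family \cite{dllite} allow a query to be
answered in the presence of background knowledge at the data complexity of an
ordinary database query. The terminology (TBox) is compiled into the query,
and the resulting \emph{rewriting} is evaluated over the facts (ABox) alone.
Fuzzy DL-Lite attaches truth degrees to facts and axioms. A traveller can then
ask for a hotel which is quiet to degree at least $0.7$ and offers something
that is relaxing to degree at least $0.6$. Queries of this kind, with a
separate bound for each atom, are called \emph{threshold queries}.

Queries over fuzzy DL-Lite were studied by Straccia \cite{Str06}, Pan et al.\
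\cite{Pan07}, and Mailis and Turhan \cite{MaTu14}, who kept the TBox crisp.
Pasi and Pe\~naloza \cite{PaPe} allowed graded axioms, interpreted through a
continuous t-norm. Their main theorem states that answering threshold queries
over consistent ontologies is in \AC in data complexity. They first build a
canonical interpretation as the limit of eight rules, and embed it into every
model by an induction over these rules. They then adapt the
\textsf{PerfectRef} algorithm of \cite{dllite}, with eleven rewriting rules and
a unification step, to the G\"odel t-norm, and finally adjust the rules for the
product and \L ukasiewicz t-norms. The correctness of the algorithm is stated
by analogy with the classical case, so a complete account along this route must
also redo the classical correctness proof. Later work on fuzzy existential
rules likewise builds universal models by rule application \cite{LSWG24}.

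In this paper we prove the theorem from two observations. First, models of
positive axioms can be combined by pointwise minima and maxima. It follows that
an entailed query splits into parts, each entailed by a \emph{single}
assertion. Second, a single assertion carries a single degree, and raising that
degree preserves entailment. Whatever the TBox and the t-norm do to this
degree, the outcome is thus one comparison with a constant. Listing the
finitely many ways to split the query gives the rewriting. The whole argument
is in Sections~\ref{sec:comb} and~\ref{sec:tq}. It never follows a derivation,
and it uses no earlier result on DL-Lite, fuzzy or classical.

The proof works whether or not existential restrictions must have witnesses.
This matters because the rewriting of \cite{PaPe} is sound only if they must;
otherwise strict comparisons are needed (Example~\ref{exa:wit}). The complexity
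bound does not depend on knowing the constants in the comparisons. For the
three t-norms above and rational degrees, the appendix shows that they are
rational, and computes them in the witnessed case. Section~\ref{sec:goedel}
recovers the results of \cite{PaPe} on reducing G\"odel conjunctive queries to
classical ones and on their data complexity.

Several ingredients are known in the two-valued setting. Preservation under
products and unions was used to characterise DL-Lite TBoxes by Lutz, Piro, and
Wolter \cite{LPW11}, and existential rules by Zhang, Zhang, and Jiang
\cite{ZZJ20}, who also glue copies of a model and remove disjunctions by
products. Splitting a query along the named individuals underlies tree-witness
rewritings \cite{KKZ12}; see also \cite{Zha21} for linear rules. Obtaining a
rewriting by listing small sets of facts is the standard argument for local
theories \cite{OMCR22}. Our contribution is to combine these ideas for graded
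models, where the reduction to one assertion makes all arithmetic on degrees
unnecessary.

\section{Preliminaries}

We use the logic of \cite{PaPe}, with a notation that treats concepts and roles
together. Fix disjoint sets of concept, role, and individual names. A
\emph{basic role} $Q$ is a role name $P$ or its inverse $P^-$. A \emph{basic
concept} is a concept name or an expression $\exists Q$. We call basic concepts
and basic roles \emph{predicates}, of arity one and two respectively. An
\emph{atom} has the form $X(\vu)$, where $X$ is a predicate and $\vu$ a tuple
of variables and individual names. It is \emph{ground} if it has no variables.

\begin{definition}[ontology]
A \emph{TBox} $\Tmc$ is a finite set of \emph{positive axioms}
$\ax{X\sqsubseteq Y}{e}$ and \emph{negative axioms}
$\ax{X\sqsubseteq\neg Y}{e}$, where $X,Y$ are predicates of equal arity and
$e\in[0,1]$. Its positive axioms form the TBox $\Tmc^+$. An \emph{ABox} $\Amc$
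is a finite set of \emph{assertions} $\ax{\alpha}{d}$, where $\alpha$ is a
ground atom and $d\in[0,1]$. An \emph{ontology} is a pair $\Omc=(\Tmc,\Amc)$.
\end{definition}

An \emph{interpretation} $\Imc$ has a non-empty domain $\Delta^\Imc$. It maps
individual names to elements of the domain, and concept and role names to
$[0,1]$-valued functions on $\Delta^\Imc$ and $\Delta^\Imc\times\Delta^\Imc$.
The remaining predicates are interpreted by
\[
(P^-)^\Imc(\delta,\eta)=P^\Imc(\eta,\delta),\qquad
(\exists Q)^\Imc(\delta)=\sup_{\eta\in\Delta^\Imc}Q^\Imc(\delta,\eta).
\]
We call $\Imc$ \emph{witnessed} if all these suprema are attained
(cf.~\cite{Haj05}), and \emph{classical} if it uses only the values $0$ and
$1$.

Fix a continuous \emph{t-norm} $\otimes$, that is, a continuous, associative,
commutative, and monotone operation on $[0,1]$ with unit $1$. The fundamental
examples are the G\"odel t-norm $\min\{d,e\}$, the product t-norm $d\cdot e$,
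and the \L ukasiewicz t-norm $\max\{d+e-1,0\}$. The interpretation $\Imc$
\emph{satisfies}
\begin{itemize}
\item $\ax{X(\va)}{d}$ iff $X^\Imc(\va^\Imc)\ge d$;
\item $\ax{X\sqsubseteq Y}{e}$ iff $X^\Imc(\vd)\otimes e\le Y^\Imc(\vd)$ for
  all tuples $\vd$;
\item $\ax{X\sqsubseteq\neg Y}{e}$ iff
  $X^\Imc(\vd)\otimes Y^\Imc(\vd)\otimes e=0$ for all tuples $\vd$.
\end{itemize}
These are the conditions of \cite{PaPe}, with the residuum eliminated through
its defining property: $e\le(x\Rightarrow y)$ iff $x\otimes e\le y$. A
\emph{model} of an ontology satisfies all its axioms and assertions, and an
ontology with a model is \emph{consistent}.

\begin{definition}[threshold query]
A \emph{threshold query} (TQ) $q(\vx)$ is a finite set of \emph{threshold
atoms} $X(\vu)\ge t$ with $t\in[0,1]$, read as a conjunction in which all
variables outside $\vx$ are existentially quantified.%
\footnote{As in the matches and rewriting rules of \cite{PaPe}, query atoms are
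not negated. The \AC bound would fail otherwise. Take the \L ukasiewicz t-norm
and, all with degree $1$, the axiom $B\sqsubseteq\neg A$, assertions $A(a)$ and
$B(b)$ with $a\ne b$, and the edges of a directed graph as $P$-assertions. The
query $\{A(y)\ge\frac12,\ P(y,z)\ge1,\ \neg A(z)\ge\frac12\}$ is entailed iff
$b$ is reachable from $a$.}
It is \emph{Boolean} if $\vx$ is empty. An interpretation \emph{satisfies} a
Boolean TQ if some assignment of domain elements to the variables, called a
\emph{match}, makes all the inequalities true. A tuple $\va$ of individual
names is an \emph{answer} to $q(\vx)$ over $\Omc$, written
$\Omc\models q(\va)$, if every model of $\Omc$ satisfies $q(\va)$.
\end{definition}

Atoms with threshold $0$ always hold. We delete them, and so assume that
\emph{all thresholds are positive}.

Under the \emph{general semantics}, the definitions above range over all
interpretations. Under the \emph{witnessed semantics}, they range over the
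witnessed ones. The choice affects the answers.

\begin{example}\label{exa:wit}
Consider the axiom $\ax{\mathsf{Resort}\sqsubseteq\exists\mathsf{offers}}{1}$,
the assertion $\ax{\mathsf{Resort}(a)}{d}$, and the Boolean TQ
$\{\mathsf{offers}(a,y)\ge0.5\}$. Under the witnessed semantics, the query is
entailed iff $d\ge0.5$. Under the general semantics, it is entailed iff
$d>0.5$, since $a$ may have successors of degrees $0.5-1/n$ for $n\ge3$ and no
others.
\end{example}

The definitions in \cite{PaPe} give the general semantics. However, the
embedding of the canonical interpretation there picks witnesses, and the
algorithm rewrites the query above to $\mathsf{Resort}(a)\ge0.5$. To cover both
readings, we prove every statement for both semantics unless we name one.

In \emph{data complexity}, the t-norm, the TBox, and the query are fixed. The
input is the ABox, with degrees written as finite binary or decimal fractions,
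and the candidate answer. The class \AC consists of the problems decided by
polynomial-size, constant-depth circuits of unbounded fan-in. Since a threshold
may be any real number, these circuits cannot be uniform in general. We return
to uniformity in the appendix.

\section{Products and Unions of Interpretations}\label{sec:comb}

We need two ways of combining interpretations. The \emph{product}
$\Imc\times\Jmc$ has domain $\Delta^\Imc\times\Delta^\Jmc$, interprets each
individual name $a$ as $(a^\Imc,a^\Jmc)$, and each concept or role name $X$ by
\begin{equation}\label{eq:min}
X^{\Imc\times\Jmc}(\vd)=\min\{X^\Imc(\vd_1),X^\Jmc(\vd_2)\},
\end{equation}
where $\vd_1,\vd_2$ are the two projections of $\vd$. Since
$\sup_{\eta,\eta'}\min\{f(\eta),g(\eta')\}=\min\{\sup f,\sup g\}$,
equation~\eqref{eq:min} holds for every predicate $X$, and a product of
witnessed interpretations is witnessed.

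\begin{lemma}\label{lem:prod}
The product $\Imc\times\Jmc$ satisfies an assertion or a Boolean TQ iff both
factors do. It satisfies a positive axiom if both factors do, and a negative
axiom if at least one factor does.
\end{lemma}
\begin{proof}
By \eqref{eq:min}, a lower bound holds in the product iff it holds in both
projections, so a match in the product is just a pair of matches. The claims on
axioms follow from \eqref{eq:min} and the monotonicity of $\otimes$.
\end{proof}

Now let $N$ be a non-empty set of individual names, and take finitely many
interpretations $\Imc_j$ which interpret every $a\in N$ as $a$ itself. Their
\emph{union} $\Umc$ has domain $N\cup\bigcup_j\Delta^{\Imc_j}$, interprets
$a\in N$ as $a$, other individual names arbitrarily, and each concept or role
name $X$ by
\begin{equation}\label{eq:max}
X^\Umc(\vd)=\max_j X^{\Imc_j}(\vd).
\end{equation}
Here $X^{\Imc_j}(\vd)$ is read as $0$ unless $\vd$ lies within
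$\Delta^{\Imc_j}$, and the empty maximum is $0$. Suprema commute with finite
maxima, so \eqref{eq:max} holds for every predicate $X$, and a union of
witnessed interpretations is witnessed.

\begin{lemma}\label{lem:union}
The union satisfies an assertion over $N$ if some $\Imc_j$ does, and a positive
axiom if every $\Imc_j$ does.
\end{lemma}
\begin{proof}
The first claim is immediate from \eqref{eq:max}. For
$\ax{X\sqsubseteq Y}{e}$, there is nothing to check where $X^\Umc(\vd)=0$.
Elsewhere, an index $j$ attaining the maximum gives
$X^\Umc(\vd)\otimes e=X^{\Imc_j}(\vd)\otimes e\le Y^{\Imc_j}(\vd)\le
Y^\Umc(\vd)$.
\end{proof}

\section{Answering Threshold Queries}\label{sec:tq}

We first reduce entailment from an ABox to entailment from single assertions.

\begin{definition}[splitting]
A \emph{splitting} of a Boolean TQ $q$ is obtained by replacing some of its
variables with individual names, and then partitioning the threshold atoms into
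non-empty \emph{parts} $p_1,\dots,p_m$, no two of which share a variable.
\end{definition}

Each part is a Boolean TQ. Matches for the parts combine into a match for $q$,
so an interpretation that satisfies all the parts satisfies $q$.

\begin{lemma}\label{lem:split}
Let $\Omc=(\Tmc,\Amc)$ be consistent and let $q$ be a Boolean TQ with
$\Omc\models q$. Then $q$ has a splitting in which every part is entailed by
$(\Tmc^+,\{\gamma\})$ for some assertion $\gamma\in\Amc$.
\end{lemma}
\begin{proof}
Let $N$ be a finite non-empty set of individual names containing those of
$\Amc$ and $q$. Let $\Pmc$ be the finite set of parts of those splittings of
$q$ that use only names from $N$. Let $\Fmc$ be an interpretation with domain
$N$ in which each $a\in N$ denotes itself and every predicate is constantly
$1$. It satisfies all assertions and positive axioms.

Fix $\gamma\in\Amc$. For each $p\in\Pmc$ not entailed by
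$(\Tmc^+,\{\gamma\})$, choose a model of this ontology that violates $p$. Let
$\Imc_\gamma$ be the product of $\Fmc$ and these finitely many models. By
Lemma~\ref{lem:prod}, $\Imc_\gamma$ is a model of $(\Tmc^+,\{\gamma\})$, and
\begin{equation}\label{eq:exact}
\text{every $p\in\Pmc$ satisfied by $\Imc_\gamma$ is entailed by
$(\Tmc^+,\{\gamma\})$.}
\end{equation}
The factor $\Fmc$ keeps the names in $N$ distinct. After renaming elements, we
may therefore assume that each $a\in N$ denotes itself in every $\Imc_\gamma$,
and that the domains of any two of these models intersect exactly in $N$.

By Lemma~\ref{lem:union}, the union $\Umc$ of the $\Imc_\gamma$ is a model of
$(\Tmc^+,\Amc)$. Let $\Mmc$ be any model of $\Omc$. By Lemma~\ref{lem:prod},
$\Umc\times\Mmc$ is a model of $\Omc$. It therefore satisfies $q$, and so $q$
has a match $\pi$ in $\Umc$.

Replace each variable $y$ such that $\pi(y)\in N$ with the name $\pi(y)$.
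Thresholds are positive, so by \eqref{eq:max} each resulting threshold atom is
mapped by $\pi$ into the domain of some $\Imc_\gamma$ and holds there. Choose
one such $\gamma$ for each atom, and group the atoms by this choice. A
remaining variable is mapped outside $N$, hence into only one of the domains,
and thus occurs in only one group. The groups therefore form a splitting. The
group of $\gamma$ belongs to $\Pmc$ and is satisfied by $\Imc_\gamma$, so
\eqref{eq:exact} applies to it.
\end{proof}

It remains to deal with the degrees. For a ground atom $\alpha$ and a Boolean
TQ $p$, let
\[
D(\alpha,p):=\{d\in[0,1]\mid(\Tmc^+,\{\ax{\alpha}{d}\})\models p\}.
\]
Raising $d$ can only remove models. Hence $D(\alpha,p)$ is upward closed: it is
$[c,1]$ or $(c,1]$ for some $c\in[0,1]$, which we call its \emph{bound}. (The
empty set is $(1,1]$.)

\begin{example}
Add $\ax{\exists\mathsf{offers}^-\sqsubseteq\mathsf{Relaxing}}{0.8}$ to the
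TBox of Example~\ref{exa:wit}, and let
\[
q(x)=\{\mathsf{Quiet}(x)\ge0.7,\ \mathsf{offers}(x,y)\ge0.5,\
\mathsf{Relaxing}(y)\ge0.6\}.
\]
One splitting of $q(b)$ puts the first atom in $p_1$ and the other two in
$p_2$. Under the product t-norm and the witnessed semantics,
$D(\mathsf{Quiet}(b),p_1)=[0.7,1]$ and $D(\mathsf{Resort}(b),p_2)=[0.75,1]$.
So any individual asserted to be quiet to degree at least $0.7$ and a resort to
degree at least $0.75$ is an answer. Under the general semantics, the second
interval becomes $(0.75,1]$.
\end{example}

The rewriting lists all sufficient conditions of this kind. For an atom
$\alpha$ and an interval $D$ of the form $[c,1]$ or $(c,1]$, we write
$\ax{\alpha}{D}$ for the database condition ``the ABox contains an assertion
$\ax{\alpha}{d}$ with $d\in D$''.

\begin{theorem}\label{thm:main}
For every continuous t-norm, TBox $\Tmc$, and TQ $q(\vx)$, there is a finite
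disjunction $\Phi(\vx)$ of formulas
\[
\exists\vz.\ \vx=\vu\land\ax{\alpha_1}{D_1}\land\dots\land\ax{\alpha_m}{D_m},
\qquad m\le|q|,
\]
such that, whenever $(\Tmc,\Amc)$ is consistent, $(\Tmc,\Amc)\models q(\va)$
iff $\Phi(\va)$ holds in $\Amc$. In particular, answering threshold queries
over consistent ontologies is in \AC in data complexity.
\end{theorem}
\begin{proof}
A \emph{pattern} consists of a tuple $\vb$ of individual names, a splitting
$p_1,\dots,p_m$ of $q(\vb)$, and ground atoms $\alpha_1,\dots,\alpha_m$ such
that each $D_i:=D(\alpha_i,p_i)$ is non-empty. Its formula is
\[
\vx=\vb\land\ax{\alpha_1}{D_1}\land\dots\land\ax{\alpha_m}{D_m},
\]
with every individual name that does not occur in $q(\vx)$ turned into an
existentially quantified variable. Let $\Phi$ be the disjunction of these
formulas.

\emph{Finiteness.} The concept or role name in $\alpha_i$ occurs in $\Tmc$ or
$q$. Otherwise, interpreting it as $1$ and all other concept and role names as
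$0$ would show that $D_i$ is empty. Since also $m\le|q|$, there are finitely
many patterns up to renaming the individual names outside $q(\vx)$. Such a
renaming does not change the $D_i$, because $\Tmc$ mentions no individuals, and
so it only renames bound variables in the formula.

\emph{Completeness.} If $(\Tmc,\Amc)$ is consistent and entails $q(\va)$, then
Lemma~\ref{lem:split} yields a pattern with $\vb=\va$ whose formula holds of
$\va$ in $\Amc$.

\emph{Soundness.} Suppose that the formula of a pattern holds of $\va$ in
$\Amc$. Then there is a map $h$ on individual names, fixing those of $q(\vx)$,
such that $h(\vb)=\va$ and $\ax{h(\alpha_i)}{d_i}\in\Amc$ for some
$d_i\in D_i$. Given a model $\Imc$ of $(\Tmc,\Amc)$, let $\Imc'$ differ from
$\Imc$ only in interpreting each name $b$ as $h(b)^\Imc$. Then $\Imc'$
satisfies $\Tmc^+$ and each $\ax{\alpha_i}{d_i}$, hence each $p_i$, and hence
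$q(\vb)$. This says that $\Imc$ satisfies $q(\va)$.

\emph{Complexity.} A disjunct of $\Phi$ is evaluated by one OR gate over the
polynomially many choices of $m$ assertions. Each choice requires a fixed
number of equality tests and of tests $d\in D_i$. For an $n$-digit degree $d$,
the latter is a lexicographic comparison with the least $n$-digit number in
$D_i$. All these tests have constant-depth circuits of polynomial size.
\end{proof}

All the constructions above take classical interpretations to classical
interpretations. Restricted to these, the same proof gives the rewritability of
conjunctive queries over consistent classical \DLLR ontologies, first shown in
\cite{dllite}.

\section{Conjunctive Queries under the G\"odel t-norm}\label{sec:goedel}

In this section $\otimes$ is the minimum. A Boolean \emph{conjunctive query}
(CQ) $q$ is a finite set of atoms; a candidate answer is handled by
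substituting it for the answer variables. The \emph{degree} of $q$ in $\Imc$ is
the supremum, over all assignments, of the least value of an atom of $q$. We
write $\Omc\models q\ge\theta$ if this degree is at least $\theta$ in every
model of $\Omc$. Let $\widehat\Omc_{\ge\theta}$ be the classical ontology
formed by the axioms and assertions of $\Omc$ whose degree is at least
$\theta$. The following reduction is due to Pasi and Pe\~naloza, who derive it
from the canonical interpretation.

\begin{theorem}\label{thm:cut}
Let $\Omc$ be consistent under the G\"odel t-norm, $q$ a Boolean CQ, and
$\theta\in(0,1]$. Then $\Omc\models q\ge\theta$ iff
$\widehat\Omc_{\ge\theta}$ classically entails $q$.
\end{theorem}
\begin{proof}
Let $\Imc$ be a model of $\Omc$ and $0\le s<\theta$. Replace the values above
$s$ by $1$ and all others by $0$. This map is monotone and commutes with minima
and suprema, so the result is a classical model of $\widehat\Omc_{\ge\theta}$.
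If this ontology entails $q$, then the degree of $q$ in $\Imc$ exceeds $s$. As
$s<\theta$ was arbitrary, the degree is at least $\theta$.

Conversely, let $\Jmc$ be a classical model of $\widehat\Omc_{\ge\theta}$ that
violates $q$. Choose $s\in[0,\theta)$ at least as large as every degree in
$\Omc$ below $\theta$, and obtain $\Jmc'$ by replacing the value $0$ with $s$.
Then $\Jmc'$ satisfies the assertions and positive axioms of $\Omc$: those of
degree at least $\theta$ because $\Jmc$ does, and the others because all values
are at least $s$. For any model $\Mmc$ of $\Omc$, the product
$\Jmc'\times\Mmc$ is a model of $\Omc$ by Lemma~\ref{lem:prod}, and $q$ has
degree at most $s<\theta$ in it.
\end{proof}

\begin{corollary}
For consistent ontologies under the G\"odel t-norm, deciding
$\Omc\models q\ge\theta$ is in \AC in data complexity, even if $\theta$ is part
of the input.
\end{corollary}
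\begin{proof}
The case $\theta=0$ is trivial. Otherwise $\widehat\Omc_{\ge\theta}$ is
consistent, by the first paragraph of the previous proof, and its TBox is one
of finitely many that depend only on $\Tmc$. Select it by comparing $\theta$
with the degrees in $\Tmc$, and evaluate its classical rewriting from
Section~\ref{sec:tq} over the assertions of degree at least $\theta$.
\end{proof}

\section{Conclusions}

We have derived the \AC bound for threshold queries over consistent fuzzy \DLLR
ontologies from the behaviour of models under minima and maxima. The t-norm
enters the proof only through its monotonicity and the identity
$0\otimes e=0$, which explains why idempotency is irrelevant for these queries.

The rewriting is obtained by enumeration and is not meant to compete with
\textsf{PerfectRef} in practice. We compute it only for the three fundamental
t-norms, with rational degrees and witnessed models. Under the general
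semantics we prove that it exists, but give no procedure for finding it.
Consistency checking, and conjunctive queries under non-idempotent t-norms, are
outside the scope of this paper.

\appendix

\section{Finding the Bounds for the Fundamental t-norms}

This appendix is not needed for Theorem~\ref{thm:main}. It locates the bounds
in $\Phi$ when $\otimes$ is the G\"odel, product, or \L ukasiewicz t-norm and
the numbers in $\Tmc$ and $q$ are rational. We use the known device of one
classical predicate per cut \cite{Str04,BMPT16}. The only result we quote is
that entailment of Boolean CQs by classical \DLLR ontologies is decidable
\cite{dllite}.

For $0<t\le e$, let $t\oslash e$ be the least $s$ with $s\otimes e\ge t$. For
the three t-norms, this is $t$, $t/e$, and $t+1-e$, respectively. Let
$\Theta\subseteq(0,1]$ be the closure of the thresholds of $q$ under
$t\mapsto t\oslash e$, for degrees $e\ge t$ occurring in $\Tmc$. Each step
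either leaves $t$ unchanged or increases it by at least a fixed positive
amount. Hence $\Theta$ is a finite, computable set of rationals.

For each concept or role name $S$ in $\Tmc$ or $q$ and each $t\in\Theta$, take
a new name $S_t$, and put $(P^-)_t=(P_t)^-$ and $(\exists Q)_t=\exists Q_t$.
Fix a part $p$ of a pattern and its ground atom $\alpha=Z(\va)$. Let $p'$ be
the CQ obtained from $p$ by replacing each $X(\vu)\ge t$ with $X_t(\vu)$. For
$d\in[0,1]$, let $\Kmc_d$ be the classical ontology consisting of the
following, where $s,t$ range over $\Theta$:
\[
Z_t(\va)\ \ (t\le d),\qquad
S_t\sqsubseteq S_s\ \ (s<t),\qquad
X_{t\oslash e}\sqsubseteq Y_t\ \
(\ax{X\sqsubseteq Y}{e}\in\Tmc^+,\ t\le e).
\]

\begin{lemma}\label{lem:crisp}
Under the witnessed semantics, $d\in D(\alpha,p)$ iff $\Kmc_d$ classically
entails $p'$.
\end{lemma}
\begin{proof}
If $\Imc$ is a witnessed model of $(\Tmc^+,\{\ax{\alpha}{d}\})$ that violates
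$p$, then the sets $X_t^\Jmc:=\{\vd\mid X^\Imc(\vd)\ge t\}$ form a classical
model of $\Kmc_d$ that violates $p'$. Witnesses ensure that this definition
respects the constructor $\exists$.

Conversely, let $\Jmc$ be a classical model of $\Kmc_d$ that violates $p'$.
Choose $\lambda\in(0,1)$ such that $r\le\lambda t$ whenever $t\in\Theta$ and
$r<t$ is $d$ or a degree in $\Tmc$. Keeping the domain and the individuals, set
$X^\Imc(\vd):=\lambda t$ for the least $t\in\Theta$ with
$\vd\notin X_t^\Jmc$, and $X^\Imc(\vd):=1$ if there is no such $t$. Since the
finitely many sets $X_t^\Jmc$ decrease with $t$, this respects inverses and
$\exists$, and defines a witnessed interpretation. It violates $p$, because
$X^\Imc(\vd)\ge t$ implies $\vd\in X_t^\Jmc$. It satisfies $\ax{\alpha}{d}$,
because the value of $\alpha$ is $1$ or $\lambda t$ with $t>d$.

Finally, let $\ax{X\sqsubseteq Y}{e}\in\Tmc^+$ and $Y^\Imc(\vd)=\lambda t$. If
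$e<t$, then $X^\Imc(\vd)\otimes e\le e\le\lambda t$. Otherwise
$\vd\notin X_{t\oslash e}^\Jmc$, so
$X^\Imc(\vd)\otimes e\le(\lambda(t\oslash e))\otimes e$. The last value is
$\lambda t$ for the G\"odel and product t-norms, and
$\max\{\lambda t-(1-\lambda)(1-e),0\}\le\lambda t$ for the \L ukasiewicz
t-norm. Thus $\Imc$ satisfies $\Tmc^+$.
\end{proof}

\begin{proposition}
Consider the G\"odel, product, or \L ukasiewicz t-norm, and let the numbers in
$\Tmc$ and $q$ be rational. Under either semantics, all bounds in $\Phi$ are
rational. Under the witnessed semantics, all intervals in $\Phi$ are closed,
and $\Phi$ is computable from $\Tmc$ and $q$.
\end{proposition}
\begin{proof}
The ontology $\Kmc_d$ depends only on $\{t\in\Theta\mid t\le d\}$. By
Lemma~\ref{lem:crisp}, under the witnessed semantics $D(\alpha,p)$ is therefore
empty or equal to $[c,1]$ with $c\in\Theta\cup\{0\}$, and finitely many
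classical entailment tests determine it. The lemma does not use that
$D(\alpha,p)$ is non-empty, so we can run these tests on the finitely many
candidate patterns and compute $\Phi$.

Now let $D$ be the corresponding set under the general semantics. It is
contained in the witnessed one, which we may thus assume to be $[c,1]$. For the
product and \L ukasiewicz t-norms, $x>t\oslash e$ implies $x\otimes e>t$. If
$d>c$, the strict cuts $\{\vd\mid X^\Imc(\vd)>t\}$ of any model $\Imc$ of
$(\Tmc^+,\{\ax{\alpha}{d}\})$ therefore form a model of $\Kmc_c$; strict cuts
respect $\exists$ even without witnesses. This model satisfies $p'$, and so
$\Imc$ satisfies $p$. Hence $(c,1]\subseteq D\subseteq[c,1]$.

For the G\"odel t-norm, let $f$ be an increasing bijection of $[0,1]$ that
fixes the numbers in $\Tmc$ and $q$. Applying $f$ to all values maps the models
of $(\Tmc^+,\{\ax{\alpha}{d}\})$ onto those of
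$(\Tmc^+,\{\ax{\alpha}{f(d)}\})$, and does not affect whether $p$ holds. So
$f(D)=D$, and the bound of $D$ is fixed by every such $f$. It is thus $0$, $1$,
or a number in $\Tmc$ or $q$.
\end{proof}

Comparison with a fixed rational number is in uniform \AC, also for inputs
written as quotients of binary integers. Under the assumptions of the
proposition, the circuits of Theorem~\ref{thm:main} are therefore uniform for
both semantics, and the ABox may contain arbitrary rational degrees.

\end{document}
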